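# Arbitrary Polynomial Dynamics in the Fluid Limit of Real-Time Power Balancing with a Ramping Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov optimization controls storage by treating each energy state as a price. Without a ramping constraint, these prices follow a gradient flow and settle. We ask what they do under the algorithm of Sun, Dong, and Liang, which enforces a generator's ramping constraint in every slot. We assume i.i.d. system states, strongly convex degradation costs, and no service to flexible loads, and we take the fluid limit in which capacity grows with the control parameter $V$. For every ramping coefficient $0<r<1$, we show that any polynomial differential equation, on any ball and up to a constant rescaling of time, is exactly the limiting dynamics of some grid on a locally attracting affine subspace. Linear generation cost and quadratic degradation costs suffice, and ten storage units reproduce the Lorenz attractor. Two units always approach the set of rest points but can be bistable, while three can have a stable limit cycle. When started near one of these attractors, the stochastic system stays near it for a time exponential in $V$ with high probability.

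## I. Introduction

Storage lets a power grid absorb the fluctuations of renewable generation, and Lyapunov optimization [2] can operate it without knowing their statistics. Under this approach, each storage unit values energy at a price that falls as the unit fills. The aggregator then dispatches all resources against these prices, one slot at a time.

Sun, Dong, and Liang [1] apply the approach to a grid with one conventional generator (CG) and several renewable generators (RGs), each with its own storage unit. The ramping constraint of the CG does not fit the standard framework. They therefore drop it when deriving the per-slot objective and restore it when solving the per-slot problem. They prove that the result is feasible, with a cost gap of $O(1-r)+O(1/V)$, where $r$ is the ramping coefficient.

In this paper, we ask where the energy states go under that algorithm. For standard Lyapunov optimization the answer is known. Huang and Neely [3] show, under conditions on the dual function, that the backlogs concentrate around $V$ times the optimal Lagrange multiplier. The fluid model of Max-Weight is likewise a subgradient flow [4]. Since the cost bound in [1] is continuous at $r=1$, one might expect a loose ramping constraint merely to shift the point of concentration. We show that it can change the dynamics completely (see Table I).

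**Table I. Limiting behavior of the energy states under the assumptions of Section II**

| Storage units | $r=1$ | Each $r\in(0,1)$ |
|---|---|---|
| $1$ | convex gradient flow | always settle |
| $2$ | convex gradient flow | always settle, can be bistable |
| $3$ | convex gradient flow | can have a stable cycle |
| $10$ | convex gradient flow | can have the Lorenz attractor |
| unrestricted | convex gradient flow | can follow any polynomial field on a ball |

Our contributions are as follows.

- We derive the differential equation that governs the energy states as $V\to\infty$.
- For every $r\in(0,1)$, we embed any polynomial vector field, restricted to a ball, exactly in this equation. We use linear generation cost and quadratic degradation costs, the forms simulated in [1].
- For every $r\in(0,1)$, we show that three is the least number of units for which a solution can fail to approach the rest points.

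Among earlier works, [3] is the closest to our question. It requires the feasible actions to depend only on the current exogenous state, which a ramping constraint violates. Oscillations are known in other queue-based systems, including TCP-like flow control [5] and random access with a slowly mixing activity process [6]. In our setting the generator mixes at a rate independent of $V$, and every slot solves a convex program on a single bus.

The form of our main theorem follows Smale [7], who embeds arbitrary dynamics in models of competing species, and Andrade, Frongillo, and Piliouras [8], who approximate arbitrary flows by replicator dynamics. There the interaction functions or the payoff matrix can be chosen directly. Here they must be produced by the algorithm, through one scalar generator output. We also borrow the idea of representing a signed quantity by two opposing signals, which is familiar from chemical reaction networks [9].

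Section II gives the model, and Section III analyzes the energy states. Section IV explains the construction, Section V treats small grids, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Problem Statement

### A. System Model

We use the model of [1], with the maximum CG output normalized to $1$. We write $\operatorname{clip}(x;a,b)$ for the projection of $x$ onto $[a,b]$.

*1) RGs and storage:* In slot $t$, RG $i\in\{1,\dots,N\}$ produces $a_{i,t}\ge0$. Its storage unit can charge only from this production, so the charging amount satisfies
$$-m_i\le x_{i,t}\le\min\{a_{i,t},x_{i,\max}\},\tag{1}$$
where $m_i>0$ is the discharging limit. The energy state evolves as $s_{i,t+1}=s_{i,t}+x_{i,t}$. The degradation cost $D_i$ is continuously differentiable and strongly convex.

*2) CG:* The cost $C$ is continuously differentiable and convex. For a fixed $r\in(0,1]$, the output satisfies
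$$0\le g_t\le1,\qquad |g_t-g_{t-1}|\le r.\tag{2}$$

*3) Loads and markets:* The net load $\ell_t$ is the base load minus $\sum_ia_{i,t}$. The imbalance $e_t=\ell_t+\sum_ix_{i,t}-g_t$ is bought at price $p_{b,t}$ or sold at price $p_{s,t}$, where $0<p_{s,\min}\le p_{s,t}<p_{b,t}\le p_{b,\max}$. The system cost is
$$w_t=C(g_t)+\sum_iD_i(x_{i,t})+p_{b,t}e_t^+-p_{s,t}e_t^-.$$

We switch off the flexible loads of [1] by taking a constant request and allowing full curtailment ($\alpha=1$). Their virtual queue then never exceeds $1$, and none of them is served once $V$ is large.

The system states $\mathbf q_t=(\mathbf a_t,\ell_t,p_{b,t},p_{s,t})$ are bounded and i.i.d. over time. As in [1], their components may be dependent within a slot. A *grid* consists of $r$, the cost functions, the charging and discharging limits, and the law of $\mathbf q_t$. It does not depend on $V$.

### B. Problem Statement

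Define the storage prices $\lambda_{i,t}=(\beta_i-s_{i,t})/V$, where $\beta_i$ is the perturbation parameter of [1]. In each slot, Algorithm 1 of [1] solves
$$\textbf{P1}:\quad\min_{g_t,\,x_t}\ w_t-\sum_i\lambda_{i,t}x_{i,t}\qquad\text{s.t. (1), (2)},$$
after which $\lambda_{t+1}=\lambda_t-x_t/V$. The optimal $x_t$ is unique. If the optimal $g_t$ is not, we take the smallest.

We give each unit the capacity specified in [1, Proposition 2], which is affine in $V$. Let $D'_{i,\min}$ and $D'_{i,\max}$ be the extreme values of $D_i'$ on $[-m_i,x_{i,\max}]$. Up to $O(1/V)$, the feasible energy states correspond to the box
$$\Lambda=\prod_i\,[\,p_{s,\min}+D'_{i,\min},\ p_{b,\max}+D'_{i,\max}\,].$$
A fixed change in $\lambda_i$ is thus a fixed fraction of the capacity. Our problem is to determine how $\lambda_t$ can move in $\Lambda$ when $V$ is large.

## III. Dynamics of the Energy States

### A. The Fluid Equation

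If $\lambda$ is frozen in **P1**, then $g_t$ is a Markov chain. Let $F(\lambda)$ and $\bar w(\lambda)$ be the stationary means of $x_t$ and $w_t$ for this chain. The *fluid equation* is
$$\dot\lambda=-F(\lambda),\tag{3}$$
and we denote its flow by $\Phi_\tau$. By an *attractor* we mean a compact, invariant, asymptotically stable set.

**Proposition 1.** *Each frozen chain has a unique stationary law. The functions $F$ and $\bar w$ are Lipschitz, and $\Lambda$ is forward invariant under (3). Moreover, the following hold.*

1. *For any $T,\varepsilon>0$ there is $c_0>0$ such that, for all large $V$ and every initial state, with probability at least $1-e^{-c_0V}$,*
$$|\lambda_t-\Phi_{t/V}(\lambda_0)|+\Big|\frac1V\sum_{t'<t}w_{t'}-\int_0^{t/V}\bar w(\Phi_\tau(\lambda_0))\,d\tau\Big|\le\varepsilon\quad\text{for all }t\le VT.$$
2. *For any neighborhood $U$ of an attractor of (3), there are a neighborhood $U'$ of it and $c_0>0$ with the following property. If $V$ is large and $\lambda_0\in U'$, then $\lambda_t\in U$ for all $t\le e^{c_0V}$ with probability at least $1-e^{-c_0V}$.*

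*Proof:* See Appendix A.

### B. When the Energy States Settle

We say that a grid *settles* if every solution of (3) in $\Lambda$ approaches the set of rest points $\{F=0\}$.

**Proposition 2.** *A grid settles if $r=1$ or if $N\le2$.*

*Proof:* See Appendix B.

**Remarks:** The case $r=1$ is the known dual gradient picture [3]. It also covers the "naive algorithm" of [1], whose storage decisions ignore the ramping constraint. The case $N=2$ needs a different argument, because $F$ need not be a gradient.

### C. Arbitrary Dynamics

Our main result concerns vector fields of the form
$$f(y)=\sum_{l=1}^nf_l(v_l\cdot y),\qquad y\in\mathbb R^d,\tag{4}$$
where $v_1,\dots,v_n$ span $\mathbb R^d$ and each $f_l:\mathbb R\to\mathbb R^d$ is $C^2$. Every polynomial vector field has this form, since powers of linear forms span the polynomials.

**Theorem 1.** *Fix $r\in(0,1)$, a field $f$ as in (4), and an open ball $\mathcal B\subset\mathbb R^d$. There is a grid with ramping coefficient $r$, with $N=2n$ units, and with costs $C(g)=cg$ and $D_i(x)=\kappa_ix^2/2$, for which the following holds.*

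*There are affine coordinates $(y,y^\perp)$ on $\mathbb R^N$ and constants $\varepsilon,\varepsilon'>0$ such that the set $\{y\in\mathcal B,\ |y^\perp|<\varepsilon'\}$ lies in $\Lambda$. On this set, (3) reads*
$$\dot y=\varepsilon f(y)+O(|y^\perp|),\qquad \dot y^\perp=Ay^\perp,\tag{5}$$
*where all eigenvalues of the constant matrix $A$ have negative real part. If $\mathcal A\subset\mathcal B$ is an attractor of $f$, then $\mathcal A\times\{0\}$ is an attractor of (3).*

*Proof:* See Section IV and Appendix D.

**Remarks:**

- On the subspace $y^\perp=0$, the dynamics are exactly those of $\varepsilon f$.
- The theorem holds for $r$ arbitrarily close to $1$, with a grid that depends on $r$. Hence no threshold below $1$ on the ramping coefficient guarantees settling.
- The cost bound of [1] still applies. A small cost gap therefore does not imply that the energy states settle.

## IV. Design of the Grid

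### A. The Ramping Constraint as an Amplifier

Suppose that a unit requests one more kWh in a slot where the CG is free to supply it. If the ramping constraint binds in the next slot, the output is still one kWh higher, and a different unit may have to absorb the excess. This continues until the CG reaches its desired output or an end of its range.

For example, let $1/2<r<1$ and let the output start in $(0,1-r)$. Suppose that each later slot calls for full output with probability $3/4$ and for zero output otherwise. The excess survives as long as the calls alternate, beginning with full output. The expected number of later slots that carry it is
$$\frac{3/4+3/16}{1-3/16}=\frac{15}{13}>1.$$
Thus a unit can cause more energy to be pushed into other units than it takes for itself, however close $r$ is to $1$.

We use this gain to arrange the units in pairs, so that in one direction their mutual influence exactly cancels their own restoring forces. The motion in that direction is then decided by weak couplings, which we can prescribe. To route the couplings through a single generator, we assign narrow bands of CG output to each unit. The band containing $g_t$ identifies the unit that last set the output, and the position within the band records that unit's energy state.

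### B. Realizable Fluid Equations

Call a $C^2$ function $\psi$ on $[-\eta,\eta]$ *admissible* if $\psi'(-\eta)\ge\int_{-\eta}^{\eta}|\psi''|$. Any $C^2$ function becomes admissible after adding a sufficiently steep increasing linear function.

**Proposition 3.** *Fix $r\in(0,1)$ and $n\ge1$. Index the units by $I=\{1,\dots,2n\}$ or by $I=\{0,\dots,2n\}$. There exist positive constants $\eta,\varepsilon_0,R,W_0,\chi_k,\gamma_k$ and a lower triangular $n\times n$ matrix $T$ with positive diagonal, with the following property.*

*Choose any $\kappa_i>0$ with $\kappa_i\ge R\kappa_{i+1}$, and any admissible functions $\psi_{ij}$, $i,j\in I$, of $C^2$ norm at most $\varepsilon_0$. Put*
$$\Psi_i(u)=\sum_j\psi_{ij}(u_j),\qquad \zeta_k=\chi_k(u_{2k}+\gamma_ku_{2k-1}).$$
*Then there is a grid with $C(g)=cg$ and $D_i(x)=\kappa_ix^2/2$ such that, in the coordinates $\lambda_i=c+\kappa_i(2\eta+u_i)$, the cube $\|u\|_\infty<\eta$ lies in $\Lambda$. On this cube, (3) reads*
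$$\begin{aligned}
\kappa_{2k}\dot u_{2k}&=-\zeta_k-\Psi_{2k}(u),\\
\kappa_{2k-1}\dot u_{2k-1}&=-(T\zeta)_k-\Psi_{2k-1}(u),\qquad 1\le k\le n,\\
\kappa_0\dot u_0&=-W_0u_0-\Psi_0(u)\qquad\text{if }0\in I.
\end{aligned}\tag{6}$$

*Proof:* See Appendix C.

## V. Results for Small Grids

**Theorem 2.** *For every $r\in(0,1)$, each of the following occurs in some grid with linear generation cost and quadratic degradation costs.*

1. *With $N=2$, equation (3) has two asymptotically stable rest points with different mean costs $\bar w$.*
2. *With $N=3$, equation (3) has an asymptotically stable nonconstant periodic orbit.*

*Hence, under the assumptions of Section II, the smallest grid that does not settle has exactly three units.*

*Proof:* See Appendix E.

**Remarks:**

- In the first grid, Proposition 1 shows that the average cost depends on the initial charge for exponentially many slots.
- In the second grid, some energy state repeatedly sweeps a range of size $\Theta(V)$, with period $\Theta(V)$, although the inputs are i.i.d. Subtracting a constant offset, as is done for backlogs in [3], therefore cannot reproduce the algorithm with $o(V)$ capacity.

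As a further example, consider the Lorenz field
$$f(y)=\big(10(y_2-y_1),\ 28y_1-y_2-y_1y_3,\ y_1y_2-\tfrac83y_3\big).$$
Since $2y_1y_j=(y_1+y_j)^2-y_1^2-y_j^2$, it has the form (4) with the five linear forms $y_1$, $y_2$, $y_3$, $y_1+y_2$, and $y_1+y_3$. Tucker [10] proved that this field has a strange attractor. By Theorem 1, the same attractor occurs in a grid with ten units, for every $r\in(0,1)$.

## VI. Conclusion and Future Work

We have studied the energy states under a real-time power balancing algorithm that enforces ramping slot by slot. For every $r\in(0,1)$, the fluid limit can be bistable with two units, periodic with three, and locally equal to any polynomial flow with sufficiently many.

Two questions remain. First, our grids are designed for exactness. Their parameters have widely separated scales, and the oscillations occupy a small, though fixed, fraction of the capacity. We do not know how large the effect is in calibrated systems. Second, our attractors are local. We describe the process for exponentially many slots, but do not determine its stationary law for fixed $V$.

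## Appendix A: Proof of Proposition 1

Let the *target* $\hat g=\hat g(\lambda,\mathbf q)$ be the smallest optimal output of **P1** without the ramping constraint. By convexity,
$$g_t=\operatorname{clip}(\hat g_t;\ g_{t-1}-r,\ g_{t-1}+r).\tag{7}$$
This map is nondecreasing in $(\hat g_t,g_{t-1})$ and $1$-Lipschitz in the maximum norm.

Let $X_i(v)$ minimize $D_i(x)-vx$ subject to (1). It is nondecreasing and Lipschitz, uniformly in $\mathbf q$. The demand at price $P$ is $\Delta(P)=\ell+\sum_iX_i(\lambda_i-P)$. For a given $g$, the optimality conditions give $x_i=X_i(\lambda_i-P(g))$, where
$$P(g)=\min\{P\in[p_s,p_b]:\ \Delta(P)\le g\ \text{ or }\ P=p_b\}.$$
The right derivative in $g$ of the resulting objective is $C'(g)-P(g)$. Hence, for $0\le g<1$,
$$\hat g>g\iff C'(g)<p_s,\ \text{ or }\ \big[C'(g)<p_b\text{ and }\Delta(C'(g))>g\big].\tag{8}$$

**Lemma 1.** *The target is nondecreasing and Lipschitz in $\lambda$. The optimal $x$ for a given $g$ is Lipschitz in $(\lambda,g)$, and $x_j$ is nondecreasing in $g$ and in $\lambda_j$. The Lipschitz constants are uniform in $\mathbf q$.*

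*Proof:* Raise $\lambda_j$ by $h>0$. The new demand $\tilde\Delta$ satisfies $\Delta\le\tilde\Delta\le\Delta+O(h)$. By (8) and the monotonicity of $C'$ and $\Delta$, the target rises by between $0$ and $O(h)$.

We also have $\tilde\Delta(P+h)\le\Delta(P)$, so $P(g)$ rises by between $0$ and $h$. Thus $x_j$ does not fall, and every $x_i$ changes by $O(h)$. Finally, raising $g$ by $h$ does not raise $P(g)$. No $x_i$ falls, and their sum rises by at most $h$. ∎

**Lemma 2.** *Let $H=\lceil1/r\rceil$. Two copies of a frozen chain driven by the same inputs satisfy $\mathbb E|g_t-g'_t|\le(1-2^{-H})^{\lfloor t/H\rfloor}$.*

*Proof:* We use the splitting argument of Dubins and Freedman [11]. By monotonicity, it suffices to start the copies at $0$ and $1$. Fix a threshold $\theta$. One of the events $\{\hat g\le\theta\}$ and $\{\hat g>\theta\}$ has probability at least $1/2$. If it occurs in each of the last $H$ slots, both copies end on the same side of $\theta$.

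Condition on the inputs of these $H$ slots. They define a continuous nondecreasing map. The copies can end on different sides of $\theta$ only if they were previously on different sides of a threshold determined by this map. Therefore $\sup_\theta\Pr(g_t\le\theta<g_t')$ contracts by the factor $1-2^{-H}$ every $H$ slots. Integrating over $\theta\in[0,1]$ proves the claim. ∎

A stationary law exists by compactness and continuity, and it is unique by Lemma 2. By (7) and Lemma 1, chains frozen at $\lambda$ and $\lambda'$, with the same start and inputs, stay within $O(|\lambda-\lambda'|)$ forever. Hence $F$ and $\bar w$ are Lipschitz. We have $x_i\ge0$ on the upper $i$-th face of $\Lambda$ and $x_i=-m_i$ on the lower one, so $\Lambda$ is forward invariant.

1) We use the standard averaging argument. Divide time into blocks of $L$ slots. Within a block, the decisions differ by $O(L/V)$ from those of the chain frozen at the block's initial price $\lambda$. By Lemma 2, the conditional mean of the block sum of $x_t$ is $LF(\lambda)+O(1+L^2/V)$.

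The centered block sums are martingale differences of size $O(L)$. For fixed $L$ and $\varepsilon_1>0$, the Azuma–Hoeffding inequality keeps their partial sums below $\varepsilon_1V$ up to slot $VT$, except with probability exponentially small in $V$. Outside that event,
$$\lambda_t=\lambda_0-\frac1V\sum_{t'<t}F(\lambda_{t'})+O_T(\varepsilon_1+1/L+L/V).$$
Choose $L$ large and $\varepsilon_1$ small, and apply Gronwall's inequality. The same block estimate applies to $w_t$, which is Lipschitz in $(g_t,x_t)$.

2) Choose a compact neighborhood $U'$ in the basin of attraction whose forward orbit stays a positive distance inside $U$. Choose $T$ with $\Phi_T(U')\subset\operatorname{int}U'$. By part 1, a process started in $U'$ stays in $U$ and is back in $U'$ after $\lfloor VT\rfloor$ slots, except with probability $e^{-c_1V}$ for some $c_1>0$. A union bound over at most $e^{c_1V/2}$ such periods completes the proof. ∎

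## Appendix B: Proof of Proposition 2

If $r=1$, the optimal value of **P1** is concave in $\lambda$ and independent of $g_{t-1}$. Since $x$ is unique, the gradient of this value is $-x$. Thus (3) is a gradient flow, and its bounded solutions approach the rest points. If $N=1$, every solution is monotone and bounded. It remains to treat $N=2$.

**Lemma 3.** *$F_j$ is nondecreasing in $\lambda_j$. If $\lambda$ and $\lambda'$ differ only in coordinate $j$ and $F_j(\lambda)=F_j(\lambda')$, then $F(\lambda)=F(\lambda')$.*

*Proof:* Let $\lambda'_j>\lambda_j$. By (7) and Lemma 1, the stationary outputs can be coupled so that $G\le G'$. Write $x(\lambda,G,\mathbf q)$ for the decision in the next slot. Then
$$x_j(\lambda,G,\mathbf q)\le x_j(\lambda',G,\mathbf q)\le x_j(\lambda',G',\mathbf q),$$
which proves the first claim.

If the outer terms have equal means, the first two agree almost surely. With $x_j$ fixed at their common value, the two objectives differ by a constant, so all other decisions agree too. The law of $G$ is then stationary for $\lambda'$ as well, and $F(\lambda')=F(\lambda)$. ∎

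By Lemma 3, $\operatorname{div}F\ge0$ almost everywhere. If the divergence vanishes almost everywhere on an open set, each $F_j$ is locally constant there along coordinate $j$. Lemma 3 then makes $F$ locally constant. A nonzero constant field leaves every bounded set, so we obtain:

$(*)$ *If $O$ is bounded, open, connected, and forward invariant, and $F\not\equiv0$ on $O$, then $\int_O\operatorname{div}F>0$.*

The interior of a periodic orbit has zero boundary flux, so $(*)$ excludes periodic orbits.

Suppose now that a solution has a limit point $\lambda^*$ with $F(\lambda^*)\ne0$. Take a short open segment $\Sigma$ through $\lambda^*$, transversal to the flow. As in the proof of the Poincaré–Bendixson theorem, the successive crossings of $\Sigma$ are strictly monotone along $\Sigma$ and converge to $\lambda^*$. Let $\Sigma_k$ be the segment between crossings $k$ and $k+1$. Let $O_k$ be the region enclosed by $\Sigma_k$ and the arc of the solution between these crossings.

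The outward flux of $-F$ from $O_k$ passes through $\Sigma_k$ alone. It is nonzero by transversality, and it equals $-\int_{O_k}\operatorname{div}F\le0$. Hence the flow enters through $\Sigma_k$, the region $O_k$ is forward invariant, and
$$\int_{O_k}\operatorname{div}F=O(|\Sigma_k|)\to0.$$

The part of $\Sigma$ beyond crossing $k+1$ misses $\partial O_k$ and contains crossing $k+2$, so it lies in $O_k$. In particular, the part $\Sigma'$ beyond $\lambda^*$ lies in every $O_k$. The set $O=\bigcup_{\tau>0}\Phi_\tau(\Sigma')$ is open, connected, forward invariant, free of rest points, and contained in every $O_k$. Therefore $\int_O\operatorname{div}F=0$, contradicting $(*)$. ∎

## Appendix C: Proof of Proposition 3

Units $2k-1$ and $2k$ are partners, and $i^*$ denotes the partner of $i$. We fix a sufficiently small $\delta>0$. The constants in $O(\cdot)$ below depend only on $n$.

*Step 1: The generator chain.* Put $H=\lceil1/r\rceil\ge2$ and $r_0=1-(H-1)r\in(0,r]$. We will place disjoint open intervals of radius $\eta$ in $(0,r_0)$. We call them *bands* and name them by their centers.

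The *private* bands are $b_1<\dots<b_{2n}$, and $b_i$ is owned by unit $i^*$. Above them lie the *public* bands $b'_j$, $j\in I$, in increasing order, and $b_j'$ is owned by unit $j$. Write $o(b)$ for the owner of $b$. Step 3 will produce three classes of slots:

- A *down* slot has target $0$ and probability $\delta$.
- A *write* slot for band $b$ has target $b+u_{o(b)}$. Its probability is $\delta^3$ for each private band and $\delta^7$ for each public band.
- An *up* slot has target $1$ and the remaining probability $p=1-\delta-O(\delta^3)$.

For $0\le h<H$, let $(b,h)$ denote the output $b+u_{o(b)}+hr$. These outputs, together with the constants $hr$ and $r_0+hr$, form a finite set closed under (7). The transition probabilities depend on the order of the bands, but not on their positions, on $\eta$, or on $u$. The same is therefore true of the stationary law $\pi$. The output $1$ is reachable from every state, and each $(b,0)$ is reachable from $1$, so $\pi(b,0)>0$.

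With the convention $\pi(b,H)=0$, the balance equations for $1\le h<H$ are
$$\pi(b,h)=p\,\pi(b,h-1)+(1-p)\,\pi(b,h+1).$$
By the maximum principle, the ratios $\pi(b,h)/\pi(b,0)$ lie in $[0,1]$ and do not depend on $b$. In particular, $\vartheta=\pi(b,1)/\pi(b,0)$ lies in $[p,1]$.

Put $\nu_b=p\,\pi(b,0)$. Let $W_b$ be the stationary probability that a slot is a write slot for $b$ and attains its target. The only other ways to enter $(b,0)$ are from $(b,1)$, by a down slot or by a write slot for a lower band. Thus $\pi(b,0)=W_b+\delta_b\pi(b,1)$ for some $\delta_b\in[\delta,1-p]$, and
$$1\le\frac{W_b}{\nu_b}=\frac{1-\delta_b\vartheta}{p}\le\frac{1-\delta p}{p}=1+O(\delta^2).\tag{9}$$

For a public band $b'$ we have $W_{b'}\le\delta^7\Pr(g\le r+r_0)$. For a private band $b$ we have $W_b\ge\delta^3\Pr(g\le r_0)\ge\delta^4\Pr(g\le r+r_0)$. Consequently,
$$W_{b'}\le\delta^3W_b,\qquad \sigma_i:=\frac{W_{b_i}+W_{b'_{i^*}}}{\nu_{b_i}}\in[1,\,1+O(\delta^2)].\tag{10}$$

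*Step 2: Parameters.* Put $\mu=1-\delta^2$. For odd $i$, set $\Gamma_{i,i+1}=0$ and $\Gamma_{ii}=\sigma_i\sigma_{i+1}/\mu-\mu$. For $1\le l<i$, define recursively
$$\Gamma_{il}=\begin{cases}\Gamma_{i,l+1},&l\text{ even},\\(\sigma_l/\mu)\,\Gamma_{i,l+1},&l\text{ odd}.\end{cases}$$
By (10), these numbers are nonnegative, nonincreasing in $l$, and $O(\delta^2)$.

Write $M_i=\sum_{l\in I,\,l\le i}m_l$ and $M=M_{2n}$. Define
$$m_i=\frac{4(M_{i-1}+6\eta)}{p\delta^2},\qquad x_{i,\max}=1,\qquad b_i=M_{i-1}+2\eta,\qquad b'_j=3M(j+1).$$
All $m_i$ are proportional to $\eta$ and exceed $24\eta$. Choose $\eta$ so small that $M\le\delta/4$ and $3M(2n+2)\le r_0$. The bands are then placed as Step 1 requires, and band $b_i$ lies in $(M_{i-1},M_i)$.

Set $R=3+M/\eta$ and $c=1+\max_i\kappa_i$. When $a_i\le1$, unit $i$ responds to the price $P$ with
$$x_i=\operatorname{clip}\big(2\eta+u_i-(P-c)/\kappa_i;\ -m_i,\ a_i\big).$$
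Put $P_i^-=c+\kappa_i\eta$ and $P_i^+=c+\kappa_i(3\eta+m_i)$. For $|u_i|<\eta$, we have:

- $x_i=-m_i$ if $P\ge P_i^+$;
- $x_i=0$ if $a_i=0$ and $P\le P_i^-$;
- $x_i=a_i$ if $P\le1$.

The condition $\kappa_i\ge R\kappa_{i+1}$ gives $P_{i+1}^+\le P_i^-$. Hence, when $\mathbf a=0$ and the price falls, the units move from $-m_i$ to $0$ one at a time, in increasing order of index. Write $P^-=\min_iP_i^->c$ and $P^+=\max_iP_i^+$.

*Step 3: The law of the system state.* Table II lists the slot types. Renewable outputs not shown are zero, and the base load $\ell+\sum_ia_i$ is nonnegative in every row. The last column follows from the three facts above and the balance $g=\ell+\sum_ix_i$, which holds whenever the market is unused. Charging amounts not shown are constants.

**Table II. Slot types**

| Type | Renewables | $\ell$ | $(p_s,p_b)$ | Charging amount |
|---|---|---|---|---|
| main | none | $r+M$ | $(P^-,P^+)$ | $x_i=\operatorname{clip}(g-r-M_i;-m_i,0)$, all $i$ |
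| probe $(i,\theta)$ | none | $\theta+M-M_i$ | $(P_i^-,P_i^+)$ | $x_i=\operatorname{clip}(g-\theta;-m_i,0)$ |
| discharge | none | $0$ | $(P^+,P^++1)$ | $x_i=-m_i$, all $i$ |
| boost $(i,l)$ | $a_i=b_l+4\eta$ | $-3\eta$ | $(1,P^-)$ | $x_i=3\eta+\min\{g,b_l+\eta\}$ |
| charge | $a_i=A_i\in[0,1]$, all $i$ | $-\sum_iA_i$ | $(\frac12,1)$ | $x_i=A_i$, all $i$ |
| write $b$ | $a_{o(b)}=3\eta$ | $b-2\eta$ | $(1,P^-)$ | $x_{o(b)}=2\eta+\min\{g-b,\eta\}$ |

We read the targets from (8). The first three types have $p_s>c$, so they are up slots. A boost slot has $p_s<c$ and $\Delta(c)=u_i-\eta<0$, and a charge slot has $p_b<c$, so both are down slots. A write slot has $p_s<c<p_b$, and its target is $\Delta(c)=b+u_{o(b)}$. This target is below $r$, so the output is never below it, as the last row requires.

We divide the probabilities as follows.

- Main slots have probability $p\mu$. Probes, chosen in Step 5, have total probability at most $p\delta^2/2$. Discharge slots take the rest of $p$, which is at least $p\delta^2/2$.
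- For odd $i$ and $1\le l\le i$, boost $(i,l)$ has probability $(p/\vartheta)(\Gamma_{il}-\Gamma_{i,l+1})$. These sum to $O(\delta^2)\le\delta/2$. Charge slots take the rest of $\delta$.

These divisions do not affect the chain of Step 1. On the cube we have $c<\lambda_i<P^+$, so the cube lies in $\Lambda$.

*Step 4: The linear terms.* Put $\xi_i=\nu_{b_i}u_{i^*}$ for $1\le i\le2n$. We compute the contributions to $F$ up to additive constants.

A write slot that attains its target gives its owner $2\eta+u_{o(b)}$. In any other write slot, $g\ge b+\eta$ and the owner gets $3\eta$. Write slots therefore contribute $\sigma_{i^*}\xi_{i^*}$ to $F_i$ for $i\ge1$. If $0\in I$, they contribute $W_0u_0$ to $F_0$, where $W_0=W_{b_0'}$.

In a main slot, $x_i$ depends on $u$ only when the output is $(b_i,1)$. This event has probability $\mu\nu_{b_i}$, so the contribution is $\mu\xi_i$ for $i\ge1$. The contribution to $F_0$ is constant.

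In boost $(i,l)$, the amount $x_i$ depends on $u$ only when the output is $(b_j,0)$ with $j\le l$. The previous output must then have been $(b_j,1)$, which has probability $\vartheta\nu_{b_j}/p$. Summing over $l$ gives the contribution $\sum_{j=1}^i\Gamma_{ij}\xi_j$.

Define
$$\zeta_k=\sigma_{2k-1}\xi_{2k-1}+\mu\xi_{2k}.\tag{11}$$
This is a positive combination of $u_{2k}$ and $u_{2k-1}$, which defines $\chi_k$ and $\gamma_k$. The contributions to $F_{2k}$ sum to $\zeta_k$. By the choice of $\Gamma$, the contributions to $F_i$ for $i=2k-1$ sum to
$$\sigma_{2k}\xi_{2k}+\mu\xi_i+\sum_{j=1}^i\Gamma_{ij}\xi_j=\frac{\sigma_{2k}}{\mu}\zeta_k+\sum_{l<k}\frac{\Gamma_{i,2l}}{\mu}\zeta_l=:(T\zeta)_k.$$
The matrix $T$ is lower triangular with positive diagonal.

*Step 5: The nonlinear terms.* Fix $i,j\in I$ and $|v|\le\eta$. At the output $(b_j',1)$, the probes $(i,\theta)$ with $\theta=r+b'_j+v$ and with $\theta=r+b'_j+v+m_i$ give, respectively,
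$$x_i=\min\{u_j-v,0\}\qquad\text{and}\qquad x_i=\max\{u_j-v,0\}-m_i.$$
In both cases, the interval $[\theta-m_i,\theta]$ lies within distance $2M$ of $r+b_j'$. It contains no other output of the form $(b,h)$. Up to a constant, such a probe therefore adds to $F_i$ the displayed function times $\pi(b_j',0)$ times the probability of the probe. It adds only constants to the other coordinates.

Differentiating shows that, up to a constant, any $C^2$ function on $[-\eta,\eta]$ satisfies
$$\begin{aligned}\psi(u)={}&\Big(\psi'(-\eta)-\int(\psi'')^-\Big)\max\{u+\eta,0\}\\&+\int(\psi'')^+(v)\max\{u-v,0\}\,dv+\int(\psi'')^-(v)\min\{u-v,0\}\,dv,\end{aligned}$$
where the integrals are over $[-\eta,\eta]$. For admissible $\psi$, all weights are nonnegative. Take the weights for $\psi_{ij}$, divide them by $\pi(b_j',0)$, and use them as the probabilities of the corresponding probes. If $\varepsilon_0$ is small, their total over all $i,j$ is at most $p\delta^2/2$. The probes then contribute $\Psi_i(u)$ to $F_i$, up to a constant.

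*Step 6: The constants.* Evaluate $F_i$ at $u=0$. If $A_i=0$, then $x_i\le M_{i-1}+6\eta$ in every slot. Accounting for the discharge slots gives
$$-\delta/4\le-m_i\le F_i\le(M_{i-1}+6\eta)-p\delta^2m_i/2\le-\eta.$$
Raising $A_i$ from $0$ to $1$ raises $F_i$ continuously by at least $\delta/2$. It changes neither the chain nor the other coordinates of $F$. Since $\eta\le\delta/4$, we can give $F_i$ any value in $[-\eta,\eta]$ at $u=0$. For small $\varepsilon_0$, this includes $\Psi_i(0)$.

Since $\dot\lambda_i=\kappa_i\dot u_i$, we obtain (6). None of $\eta,\varepsilon_0,R,W_0,\chi_k,\gamma_k,T$ depends on the $\kappa_i$ or the $\psi_{ij}$. ∎

## Appendix D: Proof of Theorem 1

Apply Proposition 3 with $I=\{1,\dots,2n\}$, and fix any permitted $\kappa_i$. Put $z_k=u_{2k-1}$, so that $(z,\zeta)$ are linear coordinates. We use the following observation.

$(**)$ *For any $C^2$ function $\varphi$ and all large $K$, the function $\varphi(z_l)+K\zeta_l$ is the sum of an admissible function of $u_{2l-1}$ and an admissible function of $u_{2l}$.*

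Let $B$ be the $n\times d$ matrix with rows $\rho v_l$, where $\rho>0$ is so small that $B$ maps $\mathcal B$ into $(-\eta/2,\eta/2)^n$ and that $\gamma_k|(By)_k|<\eta/2$ on $\mathcal B$. Let $B^+$ be a left inverse of $B$, and put $\Pi=\mathrm{Id}-BB^+$. Then $\Pi B=0$, $B^+\Pi=0$, and $\Pi^2=\Pi$. Define
$$Z(z)=B\sum_lf_l(z_l/\rho)-\Pi z.$$
Each coordinate of $Z$ is a sum of $C^2$ functions of single coordinates $z_l$. By $(**)$, for large $K$ and all sufficiently small $\varepsilon$, we may choose
$$\Psi_{2k-1}=\varepsilon\Big(-\kappa_{2k-1}Z_k(z)+K\sum_l\zeta_l\Big),\qquad\Psi_{2k}=\varepsilon\Big(\kappa_{2k}\gamma_kZ_k(z)+K\sum_l\zeta_l\Big).$$

The terms in $Z$ cancel in $\dot\zeta_k=\chi_k(\dot u_{2k}+\gamma_k\dot u_{2k-1})$. Hence (6) becomes
$$\dot z=\varepsilon Z(z)+E\zeta,\qquad\dot\zeta=-(S+\varepsilon S')\zeta,$$
where $E$, $S$, and $S'$ are constant matrices, and the last two do not depend on $\varepsilon$. The matrix $S$ is lower triangular with
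$$S_{kk}=\chi_k\big(1/\kappa_{2k}+\gamma_kT_{kk}/\kappa_{2k-1}\big)>0.$$
For small $\varepsilon$, all eigenvalues of $S+\varepsilon S'$ therefore have positive real part.

Put $y=B^+z$, $z^\perp=\Pi z$, and $y^\perp=(z^\perp,\zeta)$. Then $z=By+z^\perp$, and
$$\dot y=\varepsilon\sum_lf_l(v_l\cdot y+z^\perp_l/\rho)+B^+E\zeta,\qquad\dot z^\perp=-\varepsilon z^\perp+\Pi E\zeta.$$
This is (5), with a block triangular matrix $A$ whose diagonal blocks are stable. By the choice of $\rho$, points with $y\in\mathcal B$ and small $y^\perp$ lie in the cube.

Finally, let $\mathcal A\subset\mathcal B$ be an attractor of $f$. The converse Lyapunov theorem [12] gives a smooth function $\mathcal L$ near $\mathcal A$ that vanishes on $\mathcal A$ and satisfies $\mathcal L>0$ and $\nabla\mathcal L\cdot f<0$ elsewhere. Choose a Euclidean norm with $\frac d{d\tau}\|y^\perp\|\le-c_1\|y^\perp\|$ for some $c_1>0$. For large $K'$, the function $\mathcal L(y)+K'\|y^\perp\|$ strictly decreases along (5) near $\mathcal A\times\{0\}$, except on that set. The set is therefore an attractor. ∎

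## Appendix E: Proof of Theorem 2

1) Apply Theorem 1 with $n=d=1$, $f(y)=y-y^3$, and $\mathcal B=(-2,2)$. This gives two stable rest points on the line $\zeta_1=0$, with opposite nonzero values of $\xi_1$.

Now raise both market prices in the discharge slots by $\theta\ge0$. This changes no decision on the cube. It lowers $\bar w$ by
$$\theta\,\Pr(\text{discharge})\,\big(M+\mathbb E\min\{G+r,1\}\big),$$
where $G$ is the stationary output. The ratios $\pi(b,h)/\pi(b,0)$ do not depend on $b$. Hence, up to a constant, the expectation is a positive multiple of $\sum_b\nu_bu_{o(b)}$.

On the line $\zeta_1=0$, equation (11) shows that the private bands contribute $\xi_1+\xi_2=-(\sigma_1/\mu-1)\xi_1$ to this sum, where $\sigma_1/\mu-1\ge\delta^2$. By (9) and (10), the public bands contribute $O(\delta^3)|\xi_1|$. For small $\delta$, the sum thus differs between the two rest points. Their cost difference is a nonconstant affine function of $\theta$, so it is nonzero for all but at most one $\theta$.

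2) Consider the planar system
$$\dot y=\varphi(y)-v,\qquad\dot v=\varphi(y)+y-v,\qquad\varphi(y)=2y-y^3/3.\tag{12}$$
With $\tilde v=v-y$, this is the van der Pol system $\dot y=y-y^3/3-\tilde v$, $\dot{\tilde v}=y$. It has a hyperbolic attracting periodic orbit. Fix a closed disk containing this orbit in its interior.

Apply Proposition 3 with $I=\{0,1,2\}$, and drop the pair index. Fix $\kappa_1\ge R\kappa_2$, and choose $\rho>0$ so that $\max\{1,\gamma\}\rho|y|<\eta/2$ on the disk. Put
$$u_1=\rho y,\qquad u_0=\varepsilon v,\qquad\kappa_0=W_0/\varepsilon^2,$$
$$S=\chi(1/\kappa_2+\gamma T/\kappa_1),\qquad K_0=\rho\kappa_1\kappa_2S/\chi.$$
For large $K$ and small $\varepsilon$, we have $\kappa_0\ge R\kappa_1$, and $(**)$ permits the choices
$$\begin{aligned}
\Psi_0&=\varepsilon\big(-W_0(\varphi(y)+y)+K\zeta\big),\\
\Psi_1&=\varepsilon^2\big(-\kappa_1\rho\varphi(y)+K\zeta\big)+\varepsilon K_0u_0,\\
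\Psi_2&=\varepsilon^2\big(\kappa_2\gamma\rho\varphi(y)+K\zeta\big).
\end{aligned}$$
Equation (6) becomes
$$\begin{aligned}
\dot v&=\varepsilon^2\big(\varphi(y)+y-v+O(\zeta)\big),\\
\rho\dot y&=-T\zeta/\kappa_1+\varepsilon^2\big(\rho\varphi(y)-K_0v/\kappa_1+O(\zeta)\big),\\
\dot\zeta&=-S\zeta-\varepsilon^2\big(\chi\gamma K_0v/\kappa_1+O(\zeta)\big),
\end{aligned}$$
where each $O(\zeta)$ is a fixed multiple of $\zeta$.

This system is polynomial in $(y,v,\zeta,\varepsilon^2)$. At $\varepsilon=0$, the plane $\zeta=0$ consists of rest points with transversal eigenvalue $-S<0$. By Fenichel's theorem [13], a compact part of such a plane persists as a locally invariant, exponentially attracting graph, with any prescribed finite smoothness in $(y,v,\varepsilon^2)$. Substitution in the last equation shows that this graph is
$$\zeta=-\varepsilon^2\chi\gamma K_0v/(\kappa_1S)+O(\varepsilon^4).$$

On the graph, the coefficient of $-\varepsilon^2v$ in $\rho\dot y$ is
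$$\frac{K_0}{\kappa_1}\Big(1-\frac{\chi\gamma T}{\kappa_1S}\Big)=\frac{K_0\chi}{\kappa_1\kappa_2S}=\rho.$$
After rescaling time by $\varepsilon^2$, the flow on the graph is therefore an $O(\varepsilon^2)$ perturbation of (12) in the $C^1$ norm. The hyperbolic periodic orbit persists for small $\varepsilon$ and lies in the cube. It is asymptotically stable because it attracts within the graph and the graph attracts nearby solutions.

Together with Proposition 2, this shows that the smallest grid that does not settle has three units. ∎

## References

[1] S. Sun, M. Dong, and B. Liang, "Distributed real-time power balancing in renewable-integrated power grids with storage and flexible loads," *IEEE Trans. Smart Grid*, 2016, arXiv:1512.00597.

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Autom. Control*, 2011, arXiv:0904.3795.

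[4] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Fluctuation bounds for the Max-Weight policy, with applications to state space collapse," arXiv:1810.09180.

[5] M. Andrews and A. Slivkins, "Oscillations with TCP-like flow control in networks of queues," arXiv:0812.1321.

[6] J. Ghaderi, S. Borst, and P. Whiting, "Queue-based random-access algorithms: Fluid limits and stability issues," arXiv:1302.5945.

[7] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, 1976.

[8] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," in *Proc. COLT*, 2021, arXiv:2103.03405.

[9] K. Oishi and E. Klavins, "Biomolecular implementation of linear I/O systems," *IET Syst. Biol.*, vol. 5, 2011.

[10] W. Tucker, "A rigorous ODE solver and Smale's 14th problem," *Found. Comput. Math.*, vol. 2, 2002.

[11] L. E. Dubins and D. A. Freedman, "Invariant probabilities for certain Markov processes," *Ann. Math. Statist.*, vol. 37, 1966.

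[12] F. W. Wilson, "Smoothing derivatives of functions and applications," *Trans. Amer. Math. Soc.*, vol. 139, 1969.

[13] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.
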